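\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fit}{\mathrm{Fit}}

\title{\large\bf Minimax Finite-time Rates for On-line Zeroth-Order Optimization of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order algorithm that tunes a running Markov chain must operate the chain at the perturbed parameters with which it experiments. We determine how fast the mean of $\|\nabla J\|^2$ over these applied parameters can decrease, where $J$ is a nonconvex long-run average cost. Suppose that $J$ has bounded derivatives of orders $2,\dots,p+1$, with $p\ge2$, and that the fundamental matrices of the chain have norm at most $\tau$. In every fixed dimension $d\ge 20p+42$, the minimax rate over $T$ transitions is $(\tau/T)^{\rho_p}$ up to a logarithmic factor, where $\rho_p=2p(4p+1)/(16p^2+11p+3)$. For a Lipschitz Hessian the exponent is $36/89$. The upper bound holds in all dimensions and comes from a three time-scale algorithm that uses its curvature estimate to shape the perturbations. We also show that schemes which compare costs under isotropic perturbations have the strictly smaller optimal exponent $2p/(5p+1)$, even if they take Newton or higher-order steps. Thus no finite order of smoothness lets such a scheme reach $T^{-2/5}$, while shaped perturbations beat this rate with three derivatives.
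\end{abstract}

\section{INTRODUCTION}

Smoothed functional (SF) and simultaneous perturbation (SPSA) methods optimize a system from observations of its cost alone \cite{Sp92,Sp00,Bh07}. Their multi-timescale versions are designed to work along one trajectory of a parameter-dependent Markov chain, so that a system can be tuned while it operates. Newton versions estimate the Hessian as well as the gradient, in the hope that this extra work speeds up convergence.

Kartikey and Bhatnagar \cite{KB} study the finite-time behavior of a gradient algorithm, GSF1, and a Newton algorithm, NSF1, when the model has three bounded derivatives. They estimate the time average of $\E\|\nabla J(\theta(m))\|^2$ and report essentially the same rate, $T^{-2/5}$, for both. This leaves two questions. What is the best rate at which a running system can be tuned? Does curvature information change that rate?

For a running system these questions have to be asked about the parameters that are actually applied. An SF algorithm stores $\theta(m)$, but it runs the chain at $x_m=\theta(m)+\beta\eta(m)$, with $\eta(m)$ standard Gaussian. We therefore study
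\begin{equation}\label{eq:crit}
\Reg_T=\frac1T\sum_{m=1}^T\E\|\nabla J(x_m)\|^2 .
\end{equation}
If $\nabla J$ is $1$-Lipschitz, then $J(x)-J(x-\nabla J(x))$ lies between $\frac12\|\nabla J(x)\|^2$ and $\frac32\|\nabla J(x)\|^2$. So $\Reg_T$ measures the average cost that a local correction of the applied parameters would have saved. It also bounds $\min_m\E\|\nabla J(x_m)\|^2$. The distinction between $\theta(m)$ and $x_m$ matters: for $J(\theta)=\|\theta\|^2/2$, an SF algorithm with fixed $\beta$ has $\Reg_T\ge d\beta^2$ whatever its stored iterates do.

We answer both questions for the criterion \eqref{eq:crit}. Put
\begin{equation}\label{eq:exp}
\rho_p=\frac{2p(4p+1)}{16p^2+11p+3},\qquad \rho^{\rm iso}_p=\frac{2p}{5p+1},\qquad p\ge2 .
\end{equation}
Our results are the following (see also Table~\ref{tab}).
\begin{itemize}
\item We give a curvature-shaped perturbation (CSP) algorithm with $\Reg_T=O((\tau\log T/T)^{\rho_p})$. It uses one trajectory, needs no resets and does not observe the state (Theorem~\ref{thm:upper}).
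\item Every algorithm has $\Reg_T\ge c(\tau/T)^{\rho_p}$ on some two-state chain, for each $d\ge20p+42$. Hence CSP is optimal in both $T$ and $\tau$, up to the logarithm (Theorem~\ref{thm:lower}).
\item The optimal exponent among isotropic schemes, with arbitrary update rules, is $\rho_p^{\rm iso}$ (Theorem~\ref{thm:iso}). Since $\rho_p^{\rm iso}<2/5<\rho_p$ for all $p\ge2$, using curvature in the perturbation gives a polynomial gain that no use of curvature in the step can give.
\end{itemize}

\begin{table}[h]
\centering
\caption{Optimal exponent of $\tau/T$ in $\Reg_T$, for $d\ge20p+42$}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $p=2$ (Lipschitz Hessian) & $p=3$ & limit as $p\to\infty$\\
\midrule
Isotropic schemes & $4/11$ & $3/8$ & $2/5$\\
All algorithms & $36/89$ & $13/30$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Our model comes from \cite{KB,Bh07}. The analysis in \cite{KB} keeps $\beta$ fixed and does not account for the smoothing bias, and we do not rely on its theorems. For controlled Markov noise and a Lipschitz gradient, Liu, Li and Wai \cite{LLW} prove the rate $T^{-1/3}$ up to logarithms. Their perturbation radius decays with exponent $1/6$, so their bound carries over to $\Reg_T$. It is the best earlier guarantee for \eqref{eq:crit} in this model that we know. Markov noise that does not depend on the parameter is treated in \cite{PCGB}.

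With independent noise, additional smoothness gives faster rates for the \emph{unperturbed} iterates. Examples are $T^{-2/5}$ for a Lipschitz Hessian \cite{HT} and $T^{-p/(2p+1)}$ in general \cite{ACPT}; Newton variants are studied in \cite{PPBA}. These gains come from larger perturbations, which \eqref{eq:crit} penalizes. The quantity $T\Reg_T$ is the local regret of Hazan, Singh and Zhang \cite{HSZ} for a fixed objective. Multi-point bandit versions of local regret appear in \cite{RBGM}. For strongly convex quadratics, Shamir \cite{Sh} showed that charging for exploration changes the optimal rate from $T^{-1}$ to $T^{-1/2}$. The last step of our lower bound uses his idea of bounding information by regret.

Anisotropic perturbations are not new. They appear in bandit convex optimization \cite{HL}, in Hessian-aided SPSA \cite{Zhu}, and in Hessian-dependent bounds for convex problems \cite{Yu,HD}. Our point is that in the nonconvex on-line problem they change the exponent of $T$. CSP also uses standard tools from model-based derivative-free optimization \cite{CSV}, including interpolation at points of maximal determinant.

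Lower bounds for stationary points hide a long descending path \cite{Va,BM,CDHS}. Zhou, Liu and Suzuki \cite{ZLS} and Ou, Paudice and Wang \cite{OPW} recently showed, for exact oracles, that nested rooms with hidden exits give optimal bounds in fixed dimension; see also \cite{SB}. Our channel has this type of geometry. We give a separate construction because we need higher smoothness and a conditional variance bound, which forces many \emph{noisy} observations all along the path. We then place the channel in a valley whose floor has to be located repeatedly. The competition between these two tasks produces $\rho_p$.

\section{The CSP and ISP Algorithms}

\subsection{Problem Setup}

For each $\theta\in\R^d$, let $P_\theta$ be a transition matrix on a finite set $S$, with stationary distribution $\pi_\theta$, and let $h(\theta,s)$ be the one-stage cost. The objective is $J(\theta)=\sum_s\pi_\theta(s)h(\theta,s)$. At time $m=1,\dots,T$ the algorithm chooses $x_m\in\R^d$ from its earlier observations and its own random numbers. Then
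\[
X_m\sim P_{x_m}(X_{m-1},\cdot),\qquad Y_m=h(x_m,X_m)+\xi_m,
\]
and the algorithm observes $Y_m$. The measurement errors $\xi_m$ are independent $N(0,\sigma^2)$ variables. The case $\sigma=0$ is the observation model of \cite{KB}. The algorithm knows $T$ and the constants $\tau,p$ of Section~\ref{sec:ass}. We count transitions and do not count arithmetic operations. Closed Euclidean balls are written $B(\theta,\delta)$.

\subsection{Cost Averaging and Model Fitting (Fastest Time-Scale)}

Let $\ell=\lceil32\log(2T)\rceil$. To \emph{measure $J(x)$ to accuracy $a$}, apply $x$ for $\ell$ blocks of $\lceil24\tau/a^2\rceil$ transitions and take the median $\widehat J(x)$ of the block averages.

Let $\mathcal P$ be the space of polynomials of degree at most $p$, of dimension $D=\binom{d+p}{p}$. For a nonempty compact set $E$, choose $f_1,\dots,f_k\in\mathcal P$ whose restrictions form a basis of $\mathcal P|_E$. Choose $v_1,\dots,v_k\in E$ to maximize $|\det[f_i(v_j)]|$. Let $L_j(x)$ be the determinant with $v_j$ replaced by $x$, divided by the original determinant. By maximality and Cramer's rule,
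\begin{equation}\label{eq:lag}
|L_j|\le1\quad\text{and}\quad f=\sum_j f(v_j)L_j\quad\text{on $E$, for all $f\in\mathcal P$}.
\end{equation}
When $E$ lies in a ball of radius $\delta$, the routine $\Fit(E,\delta)$ measures each $J(v_j)$ to accuracy $\delta^{p+1}$ and returns the polynomial $\sum_j\widehat J(v_j)L_j$.

\subsection{Curvature Tracking (Slowest Time-Scale)}

CSP uses a fine radius $\beta$ and a coarse radius $r$, defined by
\begin{equation}\label{eq:par}
\beta^{2p}=(\tau\ell/T)^{\rho_p},\qquad r=\beta^{\alpha},\qquad \alpha=\frac{2p+3}{4p+1}\in\Big(\frac12,1\Big).
\end{equation}
We also put $\kappa=3p^2D$, $g=\kappa r^p$ and $\eps=\kappa(3\beta)^{p+1}$. The algorithm keeps a coarse model $M$ of $J$ on a ball $B(\bar\theta,r)$. It refreshes $M$ only when the iterate has moved more than $r/2$ from the anchor $\bar\theta$. This takes at least $r/(6\beta)$ parameter updates, so curvature is the slowest variable. In NSF1 it is the fastest.

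\subsection{Parameter Update (Intermediate Time-Scale)}

If $M$ predicts a sufficient decrease near $\theta$, CSP takes a \emph{free step}, which uses no observations. Otherwise it takes a \emph{probing step}, in which it experiments only on the set
\begin{equation}\label{eq:E}
E(\theta)=\Big\{x:\ \frac{\|x-\theta\|^2}{(2\beta)^2}+\frac{\|\nabla M(x)\|^2}{(8g)^2}\le2\Big\}\subset B(\theta,3\beta).
\end{equation}
For $p=2$ the model has a constant Hessian $H$, and $E(\theta)$ is an ellipsoid with matrix $(2\beta)^{-2}I+(8g)^{-2}H^2$. Its width along an eigenvector of $H$ with eigenvalue $\lambda$ is $O(\min\{\beta,g/|\lambda|\})$. In this case every minimization in Algorithm~\ref{alg} is a quadratic trust-region subproblem, and the interpolation points are affine images of one design for the unit ball.

\begin{algorithm}[h]
\caption{Curvature-Shaped Perturbation (CSP) Algorithm, run until time $T$}\label{alg}
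\begin{algorithmic}[1]
\State $\theta\gets0$, \ $\bar\theta\gets0$, \ $M\gets\Fit(B(0,r),r)$, \ $J_{\rm rec}\gets+\infty$
\Loop
\State \textbf{if} $\|\theta-\bar\theta\|>r/2$ \textbf{then} $\bar\theta\gets\theta$, \ $M\gets\Fit(B(\bar\theta,r),r)$ \Comment{refresh}
\State $y\gets$ a minimizer of $M$ on $B(\theta,2\beta)$
\If{$M(y)\le M(\theta)-4g\beta$}
\State $\theta\gets y$ \Comment{free step}
\Else
\State \textbf{if} $E(\theta)=\emptyset$ \textbf{then} leave the loop
\State $\widetilde M\gets\Fit(E(\theta),3\beta)$, \ $y\gets$ a minimizer of $\widetilde M$ on $E(\theta)$ \Comment{probing step}
\State \textbf{if} $\widetilde M(y)>J_{\rm rec}-3\eps$ \textbf{then} leave the loop
\State $\theta\gets y$, \ $J_{\rm rec}\gets\widetilde M(y)$
\EndIf
\EndLoop
\State $\widetilde M\gets\Fit(B(\theta,\beta),\beta)$, \ $\hat\theta\gets$ a minimizer of $\|\nabla\widetilde M\|$ on $B(\theta,\beta)$
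\State Apply $\hat\theta$ at all remaining times
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is used when
\begin{equation}\label{eq:small}
6\beta\le r\le1,\qquad g\le r,\qquad \eps\le\beta^2 .
\end{equation}
These inequalities hold once $\beta\le\beta_0(p,d)$. If they fail, CSP applies $0$ throughout.

\subsection{Isotropic Schemes and the ISP Algorithm}

\begin{definition}\label{def:iso}
An \emph{isotropic scheme} divides the $T$ transitions into rounds. Before each round it chooses, from its past information, the length of the round, a centre $\theta$, and a joint law for the perturbations $\eta_m$ of the round. The law of each $\eta_m$ must be invariant under permutations and sign changes of the coordinates. The scheme applies $x_m=\theta+\eta_m$. It learns the perturbations and all differences $Y_m-Y_{m'}$ within the round.
\end{definition}

Gaussian, spherical, Rademacher and random-coordinate perturbations are allowed, with adaptive radii and arbitrary holding times. The definition covers two-measurement SF and SPSA estimators, their second-order versions, and batches with the batch mean subtracted, followed by any update rule. It does not cover the uncentred one-measurement estimators of \cite{KB}. Some restriction to differences is needed, since otherwise every algorithm would qualify by taking $\eta_m=0$.

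The isotropic perturbation (ISP) algorithm is the following trust-region method. Let $\beta^{5p+1}=\tau\ell/T$ and $\eps'=\kappa\beta^{p+1}$, and start at $\theta=0$. In each round, compute $M=\Fit(B(\theta,\beta),\beta)$, after transforming the design about $\theta$ by a uniformly random signed permutation. If the minimum of $M$ on the ball is at most $M(\theta)-3\eps'$, move to a minimizer. Otherwise apply a minimizer of $\|\nabla M\|$ on the ball at all remaining times. (If $\eps'>\beta^2$, apply $0$ throughout.) Adding a constant to the observations of a round only adds that constant to $M$, so ISP satisfies Definition~\ref{def:iso}.

\section{Assumptions}\label{sec:ass}

Fix an integer $p\ge2$ and a number $\tau\ge1$.

\begin{assumption}\label{a1}
For every $\theta$, the matrix $P_\theta$ is irreducible, and $Z_\theta=(I-P_\theta+\mathbf 1\pi_\theta^{\top})^{-1}$ has absolute row sums at most $\tau$. Also $|h(\theta,s)-h(\theta,s')|\le1$ for all $s,s'$, and $\sigma^2\le\tau$.
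\end{assumption}

\begin{assumption}\label{a2}
$J$ is $C^{p+1}$ on $\R^d$, $J(0)-\inf J\le1$, and $\|\nabla^iJ\|\le1$ in operator norm for $2\le i\le p+1$.
\end{assumption}

If $Z_\theta$, $h$, and the first $p+1$ derivatives of $P_\theta$ and $h$ are uniformly bounded, then so are $J$ and its first $p+1$ derivatives. This follows by differentiating $\nabla\pi_\theta^\top=\pi_\theta^\top(\nabla P_\theta)Z_\theta$; see \cite{Sc} and \cite[Lemma 1]{KB}. Thus the conditions of \cite{KB} on the chain, imposed uniformly on $\R^d$, give our assumptions with $p=2$ after the costs are divided by a constant. Assumption~\ref{a2} implies
\begin{equation}\label{eq:selfb}
\|\nabla J(x)\|^2\le2\,(J(x)-\inf J).
\end{equation}

\begin{lemma}\label{lem:meas}
Conditionally on the past, a measurement to accuracy $a$ has $|\widehat J(x)-J(x)|\le a$ with probability at least $1-(2T)^{-4}$.
\end{lemma}
\begin{proof}
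Let $\bar h=h(x,\cdot)-J(x)$ and $V=Z_x\bar h$. Then $\|\bar h\|_\infty\le1$, $\|V\|_\infty\le\tau$ and $(I-P_x)V=\bar h$. Hence $\|\sum_{i=1}^kP_x^i\bar h\|_\infty\le2\tau$ for all $k$. From any initial state, a block of length $n$ satisfies
\[
\E\Big(\sum_{m=1}^n(Y_m-J(x))\Big)^2\le n\sigma^2+n+2\sum_{m=1}^n\E\Big[\bar h(X_m)\sum_{i=1}^{n-m}P_x^i\bar h(X_m)\Big]\le6\tau n .
\]
So each block average errs by more than $a$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, at least half of them do so with probability at most $e^{-\ell/8}$.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $E\subset B(\theta,\delta)$ with $\delta\le1$. Then $\Fit(E,\delta)$ uses at most $25D\tau\ell\,\delta^{-2p-2}$ transitions. If its measurements are accurate, its output $M$ satisfies $|M-J|\le\kappa\delta^{p+1}$ on $E$. If moreover $E=B(\theta,\delta)$, then $\|\nabla M-\nabla J\|\le\kappa\delta^p$ on $E$.
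\end{lemma}
\begin{proof}
The count is immediate. Let $f\in\mathcal P$ be the Taylor polynomial of $J$ at $\theta$. On the ball, $|J-f|\le\delta^{p+1}$ and $\|\nabla J-\nabla f\|\le\delta^p$. By \eqref{eq:lag}, $|M-f|\le2D\delta^{p+1}$ on $E$. Kellogg's inequality \cite{Ke} states that $\sup\|\nabla u\|\le p^2\delta^{-1}\sup|u|$ for $u\in\mathcal P$, with both suprema over a ball of radius $\delta$. Apply it to $u=M-f$.
\end{proof}

\section{Finite-time analysis of CSP and ISP}

We analyze CSP in full here. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:iso} are in the appendix. In this section $C$ depends only on $p$ and $d$. The \emph{loss} of a set of transitions is the sum of $\|\nabla J(x_m)\|^2$ over that set.

\subsection{Finite-time analysis of CSP}\label{sec:upper}

Assume \eqref{eq:small}. In Steps 1--4 we suppose that all measurements completed by time $T$ are accurate. For the analysis, we continue the run beyond $T$ with exact measurements. Whenever a step is taken, $B(\theta,3\beta)\subset B(\bar\theta,r)$, and $\|\nabla M-\nabla J\|\le g$ on the latter ball. We use the following elementary fact:
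\begin{equation}\label{eq:ek}
\text{if $\varphi$ is $\lambda$-Lipschitz and $J+\varphi$ has a local minimum at $x$, then $\|\nabla J(x)\|\le\lambda$.}
\end{equation}

\paragraph{Step 1: Restricting the experiments to $E(\theta)$ loses no descent}
A free step lowers $J$ by at least $2g\beta$. Suppose that the test for a free step fails. Then $J>J(\theta)-6g\beta$ on $B(\theta,2\beta)$. Let $x^*$ minimize
\[
J(x)+7g\,(\|x-\theta\|-\beta)_+
\]
over that ball. On the boundary this function exceeds $J(\theta)$, so $x^*$ is interior. By \eqref{eq:ek}, $\|\nabla M(x^*)\|\le8g$, and therefore $x^*\in E(\theta)$. Thus
\begin{equation}\label{eq:cheap}
E(\theta)\neq\emptyset,\qquad \min_{E(\theta)}J\le\min_{B(\theta,\beta)}J,\qquad \|\nabla J\|\le13g\ \text{ on }E(\theta),
\end{equation}
where the last bound follows from \eqref{eq:E}. By Lemma~\ref{lem:fit}, the point $y$ found in the probing step satisfies
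\begin{equation}\label{eq:probe}
|\widetilde M(y)-J(y)|\le\eps,\qquad \widetilde M(y)\le\min_{B(\theta,\beta)}J+\eps .
\end{equation}

\paragraph{Step 2: Counting the steps}
The first finite value of $J_{\rm rec}$ is at most $J(0)+\eps$. Each later value is smaller than its predecessor by at least $3\eps$, and all are at least $\inf J-\eps$. So at most $2/\eps$ probing steps update $\theta$. By \eqref{eq:probe}, each raises $J$ by at most $2\eps$. Consequently $J(\theta)-\inf J\le5$ throughout, and the free steps lower $J$ by at most $5$ in total.

Since $g\ge\beta^p$, there are at most $C\beta^{-p-1}$ steps. Each has length at most $3\beta$, so there are at most $C\beta^{-p}/r$ coarse fits. By \eqref{eq:cheap} and Lemma~\ref{lem:fit}, the probing steps have total loss at most
\begin{equation}\label{eq:loss1}
C\beta^{-p-1}\cdot\tau\ell\beta^{-2p-2}\cdot g^2\le C\tau\ell\,r^{2p}\beta^{-3p-3}.
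\end{equation}

\paragraph{Step 3: The loss of the coarse fits}
A fit at an anchor with $\gamma=\|\nabla J(\bar\theta)\|$ has loss at most $C\tau\ell\,r^{-2p-2}(\gamma+r)^2$. By \eqref{eq:selfb}, $\gamma^2\le10$. Suppose that $\gamma\ge15r$. Then $\|\nabla J\|\ge\gamma-r>13g$ on $B(\bar\theta,r)$. By \eqref{eq:cheap}, all steps until the next refresh are free. Each reaches a value within $4g\beta$ of $\min_{B(\theta,2\beta)}J$, so it lowers $J$ by at least
\[
2\beta(\gamma-r)-2\beta^2-4g\beta\ge\gamma\beta .
\]
There are at least $r/(4\beta)$ such steps. Hence the sum of $\gamma$ over these anchors is at most $20/r$. Summing over all anchors, and using $r^2\ge\beta^p$, gives
\[
\sum(\gamma+r)^2\le C\,(r\beta^{-p}+r^{-1})\le Cr\beta^{-p}.
\]
The coarse fits therefore have total loss at most
\begin{equation}\label{eq:loss2}
C\tau\ell\,r^{-2p-1}\beta^{-p}.
\end{equation}

\paragraph{Step 4: Leaving the loop}
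By Step 2 and \eqref{eq:cheap}, the loop ends, and it ends because $\widetilde M(y)>J_{\rm rec}-3\eps$. Only free steps have moved $\theta$ since $J_{\rm rec}$ was set, so $J(\theta)\le J_{\rm rec}+\eps$. Now \eqref{eq:probe} gives $J>J(\theta)-5\eps$ on $B(\theta,\beta)$. The function $J(x)+5\eps\|x-\theta\|/\beta$ thus has an interior minimizer on this ball, at which $\|\nabla J\|\le5\eps/\beta$. It follows that $\|\nabla J\|\le7\beta$ on the whole ball, so the last fit has loss at most $C\tau\ell\beta^{-2p}$. Moreover,
\[
\|\nabla J(\hat\theta)\|\le5\eps/\beta+2\kappa\beta^p\le C\beta^p .
\]

\paragraph{Step 5: Aggregation}
The choice of $\alpha$ makes \eqref{eq:loss1} and \eqref{eq:loss2} equal. Indeed, $r^{4p+1}=\beta^{2p+3}$ and $2p/\rho_p=5p+3-2p\alpha$, so
\begin{equation}\label{eq:bal}
r^{2p}\beta^{-3p-3}=r^{-2p-1}\beta^{-p}=\beta^{2p}\,\beta^{-2p/\rho_p}.
\end{equation}
This quantity is at least $\beta^{-2p}$, because $\alpha>1/2$. By \eqref{eq:par} it equals $T\beta^{2p}/(\tau\ell)$. The total loss up to time $T$ is therefore at most $CT\beta^{2p}$.

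Some measurement is inaccurate with probability at most $T(2T)^{-4}$. On every run, only finitely many free steps occur between measurements, since each lowers $M$ by at least $4g\beta$. Consecutive anchors are within distance $1$, and each coarse fit uses a transition, so $\|x_m\|\le T$. Hence $\|\nabla J(x_m)\|\le T+2$, and inaccurate runs contribute at most $1/T$ to $\Reg_T$. Finally, if \eqref{eq:small} fails, then $\beta>\beta_0$ and $\Reg_T\le2\le C\beta^{2p}$. For fixed $p$, all the constants and $1/\beta_0$ are polynomially bounded in $\kappa$. We have proved the following.

\begin{theorem}[Finite-Time Bound for CSP]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a2}, for every $d\ge1$, every $T\ge1$ and every initial state, CSP satisfies
\[
\Reg_T\le C\Big(\frac{\tau\log(2T)}{T}\Big)^{\rho_p}.
\]
The constant depends only on $p$ and $d$, and for fixed $p$ it is at most polynomial in $d$.
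\end{theorem}

\subsection{A matching lower bound for all algorithms}

The two losses \eqref{eq:loss1} and \eqref{eq:loss2} correspond to two features of a hard system. The first is a hidden channel with slope of order $\beta^p$, made of about $\beta^{-p-1}$ pieces of length $\beta$. Small gradients occur only at its end. To get there, an algorithm must spend about $\tau\beta^{-2p-2}$ transitions near a typical piece.

The second is a quadratic valley in one further coordinate. The floor of the valley is displaced by $\pm r^p$, independently on successive stretches of length about $r$. While the sign on a stretch is unknown, each transition there has loss of order $r^{2p}$. Learning the sign has loss of order $\tau r^{-2p}$. Ignoring all the signs thus costs \eqref{eq:loss1}, and learning them all costs \eqref{eq:loss2}, apart from the factor $\ell$. The appendix shows that no other strategy does better.

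\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For each $p\ge2$ there are $c,C>0$ with the following property. Let $d\ge20p+42$, $\tau\ge1$ and $T\ge C\tau$. For every randomized algorithm there is a two-state chain satisfying Assumptions~\ref{a1}--\ref{a2}, with $\sigma=0$, on which
\[
\Reg_T\ge c\,(\tau/T)^{\rho_p}.
\]
This holds even if the algorithm knows $h$ and observes the states.
\end{theorem}

\subsection{Finite-time analysis of isotropic schemes}

An isotropic perturbation cannot move along the channel without also moving up the side of the valley. This ties the information about the channel directly to the loss.

\begin{theorem}[Optimal Rate of Isotropic Schemes]\label{thm:iso}
Under Assumptions~\ref{a1}--\ref{a2}, ISP satisfies $\Reg_T\le C(\tau\log(2T)/T)^{\rho_p^{\rm iso}}$. Conversely, let $d\ge20p+42$ and $T\ge C\tau$. For every isotropic scheme there is a system satisfying the assumptions, with $\sigma^2=\tau$, on which $\Reg_T\ge c(\tau/T)^{\rho_p^{\rm iso}}$. The constants $c,C>0$ depend only on $p$ and $d$.
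\end{theorem}

\paragraph{Interpretation}
\begin{itemize}
\item For $p=2$ and fixed $\tau$, the least possible total loss is $T^{53/89}$ up to a logarithm. For isotropic schemes it is $T^{7/11}$. ISP already takes Newton trust-region steps, so the gap comes from the shape of the experiments.
\item CSP does not pay for its low loss with a longer search. By Step 2 it reaches gradient norm $O(\beta^p)$ within $C\tau\ell\beta^{-3p-3}$ transitions. Remark~\ref{rem:off} shows that order $\tau\beta^{-3p-3}$ is necessary even when experiments incur no loss.
\item The horizon need not be known. Restarting from $0$ with doubling horizons changes only the constant in Theorem~\ref{thm:upper}.
\end{itemize}

\section{CONCLUSIONS}

We determined, up to a logarithm, the minimax rate at which a running Markov chain can be tuned to stationarity from its costs. We also showed that isotropic perturbations cannot attain it. The lower bounds concern the unconstrained problem in dimension at least $20p+42$, a threshold that we have not tried to minimize. The rates in smaller dimensions and on a constraint set of fixed diameter remain open, as does the need for the logarithm.

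\appendix
\section{Appendix: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:iso}}

In the lower bounds, the positive constants $c,C$ depend only on $p$. Numbered constants keep their values. We use the smooth step
\[
\psi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\quad(0<t<1),
\]
extended by $0$ on the left and $1$ on the right. It satisfies $\psi'\ge\psi(1-\psi)$. The bump $\chi(t)=1-\psi(|t|-1)$ equals $1$ for $|t|\le1$ and $0$ for $|t|\ge2$.

\subsection*{A.1 The Hidden Channel}

Let $n=20p+40$, and write points of $\R\times\R^n$ as $(z,w)$. For integers $k,K$ put
\[
\phi_k(z)=\big(1+|\min\{z,K\}-k|\big)^{-2p-2},\qquad\text{so that }\sum_k\phi_k(z)\le C .
\]

\begin{proposition}\label{prop}
For every sufficiently large integer $K$ there exist
\begin{itemize}
\item a deterministic smooth function $F_0$ on $\R\times\R^n$;
\item a smooth function $\Psi$ and a set $\Z\subset[K,K+1]\times\R^n$, both determined by a family $\zeta$ of independent random vectors;
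\item a deterministic set $G$ consisting of all but at most $K/100$ of the integers in $[1,K/2]$, and for each $k\in G$ a $\sigma$-field $\F_k$ generated by a subfamily of $\zeta$;
\end{itemize}
with the following properties.
\begin{enumerate}
\item[(a)] $0\le\Psi\le CK$, $F_0(0)-\inf F_0\le C$, and $\|\nabla^iF_0\|+\|\nabla^i\Psi\|\le CK^{1-i/(p+1)}$ for $1\le i\le p+1$.
\item[(b)] $\|\nabla(F_0-\Psi)\|\ge c$ outside $\Z$.
\item[(c)] For $k\in G$ let $\Psi_k=\E[\Psi\mid\F_k]$. At every fixed point $(z,w)$,
\[
\E\big[\,|\Psi-\Psi_k|^2+\|\nabla\Psi-\nabla\Psi_k\|^2+\mathbf 1_{\Z}\ \big|\ \F_k\big]\le C\phi_k(z).
\]
\end{enumerate}
\end{proposition}

We construct these objects here and prove (a)--(c) in A.2--A.4.

\paragraph{Scales and windows}
Let $R_j=2^{\lceil40(5/4)^j\rceil}$ for $j\ge0$. Each $R_j$ divides the next, and
\begin{equation}\label{eq:scales}
R_{j+1}/R_j\ge2^{9+2j},\qquad R_j/R_{j+1}\le CR_j^{-1/4},\qquad R_{j+4}\le2R_j^{625/256}.
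\end{equation}
Note that $625/256<5/2$. Let $L\ge1$ be the least index with $R_{L+3}\ge K$. For $0\le j\le L$, a \emph{level-$j$ window} is an interval $[b,b+3R_{j+1}]$ whose start $b$ is a positive multiple of $R_{j+2}$. In such a window we use the local coordinate $u=(z-b)/R_{j+1}\in[0,3]$.

\paragraph{Centre curves}
Put $\zeta_{j,0}=0$. For $i\ge1$, let the $\zeta_{j,i}$ be independent and uniform on the ball of radius $2^{-j-3}R_{j+1}$ about $0$ in $\R^n$. Define
\[
\mu_j(z)=\sum_{i\ge1}(\zeta_{j,i}-\zeta_{j,i-1})\,\psi\Big(\frac{z-iR_{j+2}}{R_{j+1}}-1\Big),\qquad \Gamma_j=\sum_{l=j}^L\mu_l .
\]
Thus $\mu_j$ moves to a fresh value during the middle third of each level-$j$ window, and is constant otherwise. We have
\begin{equation}\label{eq:centres}
\|\Gamma_l-\Gamma_j\|\le R_j/4\quad(l\le j),\qquad \|\Gamma_j^{(i)}\|\le CR_{j+1}^{1-i}\quad(1\le i\le p+1).
\end{equation}

\paragraph{Tubes}
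The \emph{tube} with centre $\Gamma(z)$ and radius $\varrho(z)$ is the function $\chi(\|w-\Gamma(z)\|/\varrho(z))$. Let $U_j$ be the tube with centre $\Gamma_j$ and radius $R_j$. By \eqref{eq:centres},
\begin{equation}\label{eq:nest}
U_j=1\ \text{ on the support of $U_l$ whenever } l<j .
\end{equation}
Set $V_0=U_0$. For $1\le j\le L$, set $V_j=U_j$ outside the level-$j$ windows. Inside such a window, define $V_j$ as follows.
\begin{itemize}
\item For $0\le u\le2$, let $V_j=(1-\psi(u))U_j+\psi(u)U_{j-1}$.
\item For $2\le u\le3$, let $V_j$ be the tube with centre $(1-\lambda)\Gamma_{j-1}+\lambda\Gamma_j$ and radius $(1-\lambda)R_{j-1}+\lambda R_j$, where $\lambda=\psi(u-2)$.
\end{itemize}
So the wide tube fades into a narrow one, the narrow one moves, and then it widens again. Each $V_j$ is smooth. By \eqref{eq:centres},
\begin{equation}\label{eq:supp}
U_l\text{ and }V_l\ (l\le j)\text{ vanish near every point with }\|w-\Gamma_j(z)\|>3R_j .
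\end{equation}

\paragraph{Depths}
Let $A(z)=\int_{-\infty}^z2\psi(t+2)(1-\psi(t-K))\,dt$. Then $0\le A'\le2$, with $A'=2$ on $[-1,K]$ and $A'=0$ outside $[-2,K+1]$. Put $\bar A_0=A$ and $\bar A_{L+1}=0$. For $1\le j\le L$, put $\bar A_j(z)=A(b)$, where $b$ is the start of the last level-$j$ window whose midpoint is at most $z$. If there is no such window, put $\bar A_j(z)=0$.

Every level-$(j+1)$ start is also a level-$j$ start, with an earlier midpoint. Hence the depths $A_j=\bar A_j-\bar A_{j+1}$ are nonnegative. Also
\begin{equation}\label{eq:mass}
\sum_{l\le j}A_l=A-\bar A_{j+1}\le C\min\{K,R_{j+3}\}\qquad(0\le j\le L),
\end{equation}
where the case $j=L$ uses $K\le R_{L+3}$. Define
\[
\Psi=\sum_{j=0}^LA_jV_j=AV_0+\sum_{j=1}^L\bar A_j\,(V_j-V_{j-1}).
\]
The step function $\bar A_j$ jumps only at midpoints of level-$j$ windows. Such a midpoint lies halfway between two multiples of $R_{j+1}$, so it is outside all level-$(j-1)$ windows. Near it, $V_j=U_{j-1}=V_{j-1}$. Therefore $\Psi$ is smooth.

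\paragraph{The remaining objects}
Let $F_1(z)=\int_0^z(2\psi(t+1)-1)\,dt$. With a constant $c_1\in(0,1]$ chosen in A.3, put
\[
F_0(z,w)=F_1(z)+c_1\sqrt{1+\|w\|^2},\qquad \Z=\{K\le z\le K+1,\ \|w-\Gamma_0(z)\|\le2R_0\}.
\]
Let $G$ consist of the integers in $[1,K/2]$ that, for every $j\le L$, are at distance more than $3R_{j+1}$ from all level-$j$ starts. Level $j$ excludes at most $8KR_{j+1}/R_{j+2}$ integers, and these bounds sum to less than $K/100$ by \eqref{eq:scales}. Let $\F_k$ be generated by the $\zeta_{j,i}$ with $iR_{j+2}\le k$.

\subsection*{A.2 Derivative Bounds: Proof of (a)}

Every tube used in $V_j$, $j\ge1$, has $R_{j-1}\le\varrho\le R_j$. It also satisfies
\begin{equation}\label{eq:tube}
\|\Gamma-\Gamma_0\|\le\varrho/4,\qquad \|\Gamma^{(i)}\|+|\varrho^{(i)}|\le C\varrho^{1-i}\quad(1\le i\le p+1).
\end{equation}
For $U_j$ and $U_{j-1}$ this follows from \eqref{eq:centres}. For the widening tube, the first bound follows by convexity. The second follows from $\Gamma=\Gamma_j+(1-\lambda)\mu_{j-1}$, together with $\|\mu_{j-1}^{(i)}\|\le CR_j^{1-i}$ and $|\lambda^{(i)}|\le CR_{j+1}^{-i}$ for $i\ge0$.

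By the chain rule, the $i$th derivative of such a tube has norm at most $C\varrho^{-i}$. Hence $\|\nabla^iV_j\|\le CR_{j-1}^{-i}$. Since $p+1\ge3$, \eqref{eq:scales} and \eqref{eq:mass} give
\[
A_j\le CK^{1-i/(p+1)}R_{j+3}^{\,i/(p+1)}\le CK^{1-i/(p+1)}R_{j-1}^{5i/6}.
\]
Away from the jumps, $A_j$ is locally constant for $j\ge1$, while $A_0$ and its derivatives are bounded. Thus
\[
\|\nabla^i\Psi\|\le C+CK^{1-i/(p+1)}\sum_{j\ge1}R_{j-1}^{-1/6}\le CK^{1-i/(p+1)}.
\]
The bound extends to the jumps by continuity. The other claims in (a) are immediate.

\subsection*{A.3 Absence of Other Small Gradients: Proof of (b)}

Let $F=F_1-\Psi$, and first consider a point outside $\Z$ with $z\ge0$. By continuity we may assume that $z$ is not a jump. Let $\mathbf e$ be the unit vector in the direction of $w-\Gamma_0(z)$, chosen arbitrarily if this vector is zero.

Let $U$ be any of our tubes. Its gradient vanishes unless $\varrho\le\|w-\Gamma\|\le2\varrho$. In that region $-\nabla_wU$ points along $w-\Gamma$. By \eqref{eq:tube}, the angle between this direction and $\mathbf e$ has cosine at least $1/2$, and
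\[
|\partial_zU|\le C\|\nabla_wU\|\le C\,(-\partial_{\mathbf e}U).
\]
Therefore $\Theta:=\partial_{\mathbf e}F=\sum_jA_j(-\partial_{\mathbf e}V_j)$ is a sum of nonnegative terms. Since $F_1'(z)=1$,
\begin{equation}\label{eq:dz}
\big|\partial_zF-(1-A'U_0+W)\big|\le C\Theta,\qquad W=\sum_j\frac{A_j\psi'(u)}{R_{j+1}}\,(U_j-U_{j-1}).
\end{equation}
Here the sum is over those $j\ge1$ for which $z$ lies in the first third of a level-$j$ window. By \eqref{eq:nest}, $W\ge0$.

If $A'U_0\le1/2$, then \eqref{eq:dz} gives $\partial_zF\ge1/2-C\Theta$.

If $A'U_0>1/2$, then $U_0>1/4$ and $z<K+1$. Since the point is outside $\Z$, in fact $z<K$. So $A'=2$ and $A_0\ge A(z)-A(z-1)=2$. The inequality $\psi'\ge\psi(1-\psi)$ now gives $\Theta\ge c(1-U_0)$. By \eqref{eq:nest}, only $j=1$ contributes to $W$, so $W\le C(1-U_0)$. Hence \eqref{eq:dz} gives $\partial_zF\le-1+C\Theta$.

In both cases $\|\nabla F\|\ge\max\{|\partial_zF|,\Theta\}\ge2c_1$ for a suitable constant $c_1$. With this choice, $\|\nabla(F_0-\Psi)\|\ge c_1$.

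Now let $z<0$, where $\Psi=A(z)\chi(\|w\|/R_0)$. If $z\le-1$ or $\|w\|\le R_0$, then $\partial_z(F_0-\Psi)\le-1$. Otherwise, the derivative of $F_0-\Psi$ in the direction $w/\|w\|$ is at least $c_1/2$. This proves (b).

\subsection*{A.4 Unpredictability: Proof of (c)}

The function $\Psi_k$ is obtained by integrating out the vectors not in $\F_k$. By (a), $\nabla\Psi_k=\E[\nabla\Psi\mid\F_k]$. Conditional expectation minimizes the mean-squared error, so it suffices to compare $(\Psi,\nabla\Psi)(z,w)$ with any $\F_k$-measurable pair. If $z\le k$, this pair is itself $\F_k$-measurable and the point is not in $\Z$. So assume $z>k$.

Let $j\le L$ be the highest level that has a start in $(k,z]$, with $j=0$ if there is none. Then $\min\{z,K\}-k\le R_{j+3}$. It is therefore enough to prove the bound $CR_{j+3}^{-2p-2}$.

Since $k\in G$, the point $z$ lies in no window of a level $l>j$. Near $z$, the functions $\mu_l$ and $A_lV_l=A_lU_l$ are thus $\F_k$-measurable for all $l>j$. The remainder $\Psi^{\le j}=\sum_{l\le j}A_lV_l$ is smooth near $(z,w)$. Its value and gradient are at most $CR_{j+3}$, by \eqref{eq:mass} and A.2. This settles $j=0$, because $R_3$ is a constant. For $j\ge1$, let $b$ be the first level-$j$ start after $k$. We define an event $\mathcal E$ in two cases.

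\emph{Case 1: $b\le z<b+2R_{j+1}$.} Let $\mathcal E=\{\|w-\Gamma_{j-1}(z)\|\le3R_{j-1}\}$. Off $\mathcal E$, \eqref{eq:supp} shows that $\Psi^{\le j}$ agrees near $(z,w)$ with $A_j(1-\psi(u))U_j$. The latter function is $\F_k$-measurable there, because $\mu_j$ keeps its old value while $\psi(u)<1$. Its value and gradient are at most $CR_{j+3}$. Since $b-R_{j+1}>k$, the vector $\mu_{j-1}(z)$ is a convex combination of at most two vectors $\zeta_{j-1,i}$ that are not in $\F_k$. One of them has weight at least $1/2$. Conditioning on all the other vectors and comparing volumes gives
\[
\Prob(\mathcal E\mid\F_k)\le(C2^jR_{j-1}/R_j)^n .
\]

\emph{Case 2: $z\ge b+2R_{j+1}$.} Let $\mathcal E=\{\|w-\Gamma_j(z)\|\le3R_j\}$. Off $\mathcal E$, the function $\Psi^{\le j}$ vanishes near $(z,w)$. Now $\mu_j(z)$ is a convex combination of at most two vectors not in $\F_k$. In the same way,
\[
\Prob(\mathcal E\mid\F_k)\le(C2^jR_j/R_{j+1})^n .
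\]

In both cases $(z,w)\in\Z$ implies $\mathcal E$. Since $n/4=\frac52(2p+4)$, \eqref{eq:scales} yields
\[
\Prob(\mathcal E\mid\F_k)\le C2^{jn}R_{j-1}^{-n/4}\le CR_{j+3}^{-2p-4}.
\]
Here the gap between $625/256$ and $5/2$ absorbs the factor $2^{jn}$. The left side of (c) is at most $CR_{j+3}^2\,\Prob(\mathcal E\mid\F_k)$. This completes the proof of Proposition~\ref{prop}. \qed

\subsection*{A.5 The Hard Systems}

Let $\beta$ be smaller than a suitable constant. Put
\[
K=\lceil\beta^{-p-1}\rceil,\qquad r=\beta^\alpha,\qquad\Lambda=r/\beta,\qquad N=\lfloor K/(8\Lambda)\rfloor .
\]
Both $\Lambda$ and $N$ tend to infinity as $\beta\to0$. Write the first $n+2$ coordinates of $x\in\R^d$ as $(z,w,y)$. Our functions do not depend on the other coordinates. With independent uniform signs $\omega_1,\dots,\omega_N$, independent of $\zeta$, define
\begin{align*}
\Phi(x)&=r^p\,y\,\chi(y/r)\sum_{i=1}^N\omega_i\,\chi(z/r-4i),\\
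J_0(x)&=c_0\big[\beta^{p+1}F_0(z/\beta,w/\beta)+y^2/2\big],\\
q(x)&=\tfrac12-c_0\big[\beta^{p+1}\Psi(z/\beta,w/\beta)+\Phi(x)\big],\qquad J=J_0+q .
\end{align*}
We have $\|\nabla^i\Phi\|\le Cr^{p+1-i}$ for $0\le i\le p+1$. By (a), a small constant $c_0\le1$ ensures that $1/4\le q\le3/4$ and that $J$ satisfies Assumption~\ref{a2}. We use two systems with objective $J$.

\paragraph{System I}
Let $S=\{0,1\}$, $X_0=0$, $\sigma=0$ and $h(x,s)=J_0(x)+s$. With probability $\lambda=2/(\tau+1)$ the next state is drawn from Bernoulli$(q(x))$. Otherwise the state is unchanged. The average cost is $J$. Also $Z_x=\lambda^{-1}I-(\lambda^{-1}-1)\mathbf 1\pi_x^\top$, so Assumption~\ref{a1} holds. The function $h$ is deterministic, and observing $Y_m$ is equivalent to observing $X_m$. For $q,q'\in[1/4,3/4]$, bounding relative entropy by the chi-squared divergence shows that one transition has relative entropy at most
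\begin{equation}\label{eq:kl}
16\lambda(q-q')^2\le32(q-q')^2/\tau .
\end{equation}

\paragraph{System II}
Set $\Phi=0$. Take one state, $h=J$ and $\sigma^2=\tau$. We use this system only against isotropic schemes.

\medskip
Let $\Z_\beta=\{x:(z/\beta,w/\beta)\in\Z\}$. In both systems,
\begin{equation}\label{eq:gradlow}
\|\nabla J(x)\|\ge c_2\beta^p\qquad\text{for }x\notin\Z_\beta .
\end{equation}
For System II this is (b). For System I, note that $|\partial_y\Phi|\le C_1r^p$. If $|y|\ge(C_1+1)r^p$, then $|\partial_yJ|\ge c_0r^p\ge c_0\beta^p$. Otherwise $|\partial_z\Phi|\le Cr^{2p-1}$. This is $o(\beta^p)$, because $\alpha(2p-1)>p$ for $p\ge2$. So (b), applied to the $(z,w)$ part of the gradient, again gives \eqref{eq:gradlow}.

From now on, probabilities and expectations include the random choice of the system. A lower bound on the averaged loss gives the same bound for some realization.

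\subsection*{A.6 The Channel Must Be Examined Along Its Length}

Let $z(x)$ denote the first coordinate of $x$. For $k\in G$, define the effort spent near position $k$ by
\[
S_k=\sum_{m=1}^T\phi_k\big(z(x_m)/\beta\big)\qquad\text{in System I},
\]
\[
S_k=\sum_{m=1}^T\frac{\|\eta_m\|^2}{\beta^2}\int_0^1\phi_k\big(z(\theta_m+t\eta_m)/\beta\big)\,dt\qquad\text{in System II},
\]
where $\theta_m$ is the centre of the round containing $m$.

\begin{lemma}\label{lem:effort}
There is a constant $c_3>0$ such that the following holds with $a=c_3\tau\beta^{-2p-2}$, for every horizon $T$. If the algorithm outputs a point $\hat x$ with $\E\|\nabla J(\hat x)\|^2\le c_2^2\beta^{2p}/4$, then $\Prob(S_k>a)\ge1/2$ for every $k\in G$.
\end{lemma}
\begin{proof}
Fix $k$. Abort the algorithm just before any transition (any round, in System II) that would raise the running sum for $S_k$ above $a$. Let $\Prob'$ be the joint law of the system, the algorithm's random numbers and the observations in this modified run. Let $\mathbb Q$ be the corresponding law when the system is drawn in the same way, but the observations are generated with $\Psi_k$ in place of $\Psi$.

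Under $\mathbb Q$, the vectors of $\zeta$ that are not in $\F_k$ are independent of the pair consisting of $\F_k$ and the run. So (c) can be applied at the points chosen during the run.

Put $\Delta(x)=c_0\beta^{p+1}(\Psi-\Psi_k)(z/\beta,w/\beta)$. In System I, by \eqref{eq:kl}, a transition contributes at most $32\Delta(x_m)^2/\tau$ to the relative entropy. In System II, the differences in a round are equivalent to the projection of the observations onto the orthogonal complement of the constants. The round therefore contributes at most
\[
\frac1{2\tau}\sum_m\big(\Delta(x_m)-\Delta(\theta_m)\big)^2\le\frac1{2\tau}\sum_m\|\eta_m\|^2\int_0^1\|\nabla\Delta(\theta_m+t\eta_m)\|^2\,dt .
\]
In both systems, the chain rule for relative entropy and (c) give
\[
\mathrm{KL}(\mathbb Q\,\|\,\Prob')\le C\tau^{-1}\beta^{2p+2}a=Cc_3 .
\]
Choose $c_3$ so that this is at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

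Under $\mathbb Q$, (c) shows that the run finishes without aborting and has $\hat x\in\Z_\beta$ with probability at most $C(K/2)^{-2p-2}\le1/8$. Hence $\Prob(S_k\le a,\ \hat x\in\Z_\beta)\le1/4$. By \eqref{eq:gradlow} and Markov's inequality, $\Prob(\hat x\notin\Z_\beta)\le1/4$. The claim follows.
\end{proof}

\begin{remark}\label{rem:off}
In System I, $\sum_kS_k\le CT$. So an output as in Lemma~\ref{lem:effort} requires $T\ge cKa\ge c\tau\beta^{-3p-3}$.
\end{remark}

\subsection*{A.7 Proof of Theorem~\ref{thm:lower}}

Use System I with $\beta^{2p}=(\tau/T)^{\rho_p}$. This $\beta$ is small because $T\ge C\tau$. By \eqref{eq:bal},
\begin{equation}\label{eq:T}
T\beta^{2p}=\tau r^{-2p-1}\beta^{-p},\qquad T=\tau\Lambda^{2p}\beta^{-3p-3}.
\end{equation}
We may assume $\Reg_T\le c_2^2\beta^{2p}/4$, since otherwise there is nothing to prove. Lemma~\ref{lem:effort} then applies, with $\hat x$ chosen uniformly from $x_1,\dots,x_T$.

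\paragraph{Step 1: Many stretches receive many visits}
Call $\{|z-4ir|<2r\}$ the $i$th stretch. These sets are disjoint. Let $N_i$ count the times $m$ with $|z(x_m)-4ir|\le r$. Let $G_i=\{k\in G:|k-4i\Lambda|\le\Lambda/2\}$. For small $\beta$,
\[
|G_i|\le2\Lambda,\qquad \sum_{i=1}^N|G_i|\ge(N-1)(\Lambda-1)-K/100\ge K/10 .
\]
For $k\in G_i$, write $S_k=S_k'+S_k''$, where $S_k'$ comes from the times counted by $N_i$. Then $\sum_{k\in G_i}S_k'\le CN_i$. Every term of $S_k''$ has $|\min\{z(x_m)/\beta,K\}-k|\ge\Lambda/2$. So, by \eqref{eq:T},
\[
\sum_i\sum_{k\in G_i}S_k''\le CT\Lambda^{-2p-1}\le CKa/\Lambda .
\]
Lemma~\ref{lem:effort} now gives
\[
\frac{Ka}{20}\le\sum_i\sum_{k\in G_i}\E\min\{S_k,a\}\le C\sum_i\E\min\{N_i,\Lambda a\}+\frac{CKa}{\Lambda}.
\]
Since $\Lambda$ is large, there is a constant $c_4>0$ with
\begin{equation}\label{eq:visits}
\sum_{i=1}^N\E\min\{N_i/(\Lambda a),1\}\ge c_4N .
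\end{equation}

\paragraph{Step 2: The loss on one stretch}
On the $i$th stretch, $\partial_yJ=c_0(y-\omega_if)$, where
\[
f=\partial_y\big[r^p\,y\,\chi(y/r)\big]\,\chi(z/r-4i)
\]
is a deterministic function. Let $y_m,f_m$ be the values of $y,f$ at $x_m$. Let $W_i$ be the sum of $y_m^2+f_m^2$ over the visits to the stretch. At a visit counted by $N_i$, either $|y_m|>r$ or $f_m=r^p$. Hence $W_i\ge r^{2p}N_i$.

Set $W_*=c_5\tau r^{-2p}$, where $c_5=\min\{c_3,c_4^2/256\}$. Since $r^{2p}\Lambda a=c_3\tau r^{-2p}\ge W_*$, inequality \eqref{eq:visits} implies
\begin{equation}\label{eq:W}
\sum_{i=1}^N\E\min\{W_i,W_*\}\ge c_4NW_* .
\end{equation}

Fix $i$. Stop the run when it chooses a parameter that would raise the running sum for $W_i$ above $W_*$. Record this parameter, but not the resulting observation. Give the earlier visits weight $t_m=1$. Give the stopping visit, if there is one, the weight $t_m\in[0,1]$ that makes the weighted sum exactly $W_*$. Define, with the sum over these visits,
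\[
\Sigma^\pm=\sum_mt_m(y_m\mp f_m)^2 .
\]
These are functions of the stopped run, and $\Sigma^++\Sigma^-=2\min\{W_i,W_*\}$. In particular, both lie in $[0,2W_*]$. When $\omega_i=\pm1$, the loss on the stretch is at least $c_0^2\Sigma^\pm$.

Let $\E_\pm$ denote expectation given $\omega_i=\pm1$. Flipping $\omega_i$ changes $q$ only on the $i$th stretch, and there by at most $2r^p|y|$. By \eqref{eq:kl}, the two laws of the stopped run have relative entropy at most $128r^{2p}W_*/\tau=128c_5$. Their total variation distance is thus at most $8\sqrt{c_5}\le c_4/2$. So $|\E_+\Sigma^\pm-\E_-\Sigma^\pm|\le c_4W_*$, and
\[
\tfrac12\big(\E_+\Sigma^++\E_-\Sigma^-\big)\ge\tfrac12\E(\Sigma^++\Sigma^-)-\tfrac12c_4W_*=\E\min\{W_i,W_*\}-\tfrac12c_4W_* .
\]

\paragraph{Step 3: Summation}
Add these bounds over the disjoint stretches. By \eqref{eq:W} and \eqref{eq:T},
\[
T\Reg_T\ge\tfrac12c_0^2c_4NW_*\ge c\,\frac{\beta^{-p}}{r}\,\tau r^{-2p}=c\,T\beta^{2p}.
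\]
This proves Theorem~\ref{thm:lower}. \qed

\subsection*{A.8 Proof of Theorem~\ref{thm:iso}}

\paragraph{Lower bound}
Use System II with $\beta^{5p+1}=\tau/T$, so that $\beta^{2p}=(\tau/T)^{\rho_p^{\rm iso}}$. As in A.7, we may assume that Lemma~\ref{lem:effort} applies. Since $\sum_k\phi_k\le C$,
\[
C\beta^{-2}\,\E\sum_m\|\eta_m\|^2\ge\sum_{k\in G}\E S_k\ge\frac{|G|a}2\ge c\tau\beta^{-3p-3}.
\]
Here $\partial_yJ=c_0y$. Condition on the information available before the round containing $m$. By sign invariance, the second moment of $y_m$ is at least that of the $y$ coordinate of $\eta_m$. By permutation invariance, the latter is $1/d$ times the second moment of $\|\eta_m\|$. Therefore
\[
T\Reg_T\ge\frac{c_0^2}{d}\,\E\sum_m\|\eta_m\|^2\ge\frac cd\,\tau\beta^{-3p-1}=\frac cd\,T\beta^{2p}.
\]

\paragraph{Upper bound}
Now $\beta^{5p+1}=\tau\ell/T$, and $C$ may depend on $d$. Inaccurate measurements and the case $\eps'>\beta^2$ are handled as in Step 5 of Section~\ref{sec:upper}. Otherwise $|M-J|\le\eps'\le\beta^2$ on each ball.

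Each move of ISP lowers $J$ by at least $\eps'$, so there are at most $1+1/\eps'$ fits. Let $\gamma=\|\nabla J(\theta)\|$, which is at most $\sqrt2$ by \eqref{eq:selfb}. A move also lowers $J$ by at least $\gamma\beta-\beta^2/2-2\eps'$. This is at least $\gamma\beta/2$ when $\gamma\ge5\beta$. Summing over the fits,
\[
\sum(\gamma+\beta)^2\le C\,(\beta^2/\eps'+1/\beta)\le C\beta^{1-p}.
\]
By Lemma~\ref{lem:fit}, the fits have total loss at most $C\tau\ell\beta^{-3p-1}=CT\beta^{2p}$.

When ISP stops moving, $J>J(\theta)-5\eps'$ on $B(\theta,\beta)$. The argument of Step 4 in Section~\ref{sec:upper} shows that the final parameter has gradient norm at most $C\beta^p$. Hence $\Reg_T\le C\beta^{2p}$. \qed

\begin{thebibliography}{99}\small
\bibitem{KB} K. Kartikey and S. Bhatnagar. Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380, 2026.
\bibitem{Sp92} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37, 1992.
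\bibitem{Sp00} J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. \emph{IEEE Trans. Automat. Control}, 45, 2000.
\bibitem{Bh07} S. Bhatnagar. Adaptive Newton-based multivariate smoothed functional algorithms for simulation optimization. \emph{ACM Trans. Model. Comput. Simul.}, 18, 2007.
\bibitem{LLW} H. Liu, Q. Li and H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792, 2023.
\bibitem{PCGB} B. Prokhorov, S. Chebykin, A. Gasnikov and A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160, 2026.
\bibitem{HT} Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{J. Mach. Learn. Res.}, 25, 2024.
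\bibitem{PPBA} S. Pachal, Prashanth L. A., S. Bhatnagar and A. Achar. Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893, 2026.
\bibitem{HSZ} E. Hazan, K. Singh and C. Zhang. Efficient regret minimization in non-convex games. \emph{ICML}, 2017.
\bibitem{RBGM} A. Roy, K. Balasubramanian, S. Ghadimi and P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616, 2019.
\bibitem{Sh} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem{HL} E. Hazan and K. Levy. Bandit convex optimization: towards tight bounds. \emph{NeurIPS}, 2014.
\bibitem{Zhu} J. Zhu. Hessian inverse approximation as covariance for random perturbation in black-box problems. arXiv:2011.13166, 2020.
\bibitem{Yu} Q. Yu, Y. Wang, B. Huang, Q. Lei and J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. \emph{NeurIPS}, 2023.
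\bibitem{HD} Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429, 2026.
\bibitem{CSV} A. R. Conn, K. Scheinberg and L. N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem{Va} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{SIAM J. Comput.}, 53, 2024.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{ZLS} H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{OPW} W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
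\bibitem{SB} Y. Sun and C. Bao. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
\bibitem{Sc} P. J. Schweitzer. Perturbation theory and finite Markov chains. \emph{J. Appl. Probab.}, 5, 1968.
\bibitem{Ke} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 27, 1928.
\end{thebibliography}

\end{document}
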